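# MAP Inference by MWSS on Perfect Graphs for Models with No Large Parity Vortex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weller (2015) showed that reparameterization and pruning turn a binary pairwise model into a perfect nand Markov random field (NMRF), for all potentials with given edge signs, exactly when every block is almost balanced. We allow the NMRF to contain latent variables. For each fixed $k$, every topology without the parity vortex of order $k$ as a signed minor then maps, in polynomial time, to one perfect graph that serves all valid potentials. On classes closed under signed minors, this condition is exact for our construction, whose size on the vortex is exponential in $k$. We also show that, for general planar topologies, no perfect NMRF with latent variables has polynomial size.

## 1 Motivation: MAP inference in undirected graphical models

An undirected graphical model scores each configuration $x$ by a sum of potentials $\sum_c\psi_c(x_c)$. *Maximum a posteriori (MAP) inference* asks for a configuration of greatest score. We consider binary pairwise models, where the problem is already NP-hard.

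Jebara (2009) proposed encoding it as a *maximum weight stable set* (MWSS) problem on a derived graph, the NMRF. If that graph is perfect, MWSS takes polynomial time (Grötschel et al., 1984). The nodes of Jebara's graph are configurations of the original variables. We ask how much further the approach reaches when nodes may also describe latent variables.

## 2 Overview of the method

- Regard each binary variable as the parity of a latent integer *height*.
- Replace each edge sign by an integer offset of the same parity. Each choice of offsets, called a *twist*, gives an attractive model on the heights.
- One twist scores only some configurations correctly, and underrates the others. Find a few twists which between them score every configuration correctly.
- Join the resulting perfect graphs, and paste such joins along a tree.

Most of the work lies in showing that polynomially many twists suffice.

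## 3 Background: signed topologies and latent NMRFs

A *topology* is a loopless graph $G=(V,E)$ on $n\ge2$ vertices in which each edge is attractive ($\sigma_e=0$) or repulsive ($\sigma_e=1$). Two vertices may be joined by one edge of each sign, and such a pair counts as a cycle. For $x\in\{0,1\}^V$ and $e=uv$, put $d_e(x)=(x_u+x_v+\sigma_e)\bmod 2$. The edge is *violated* if $d_e(x)=1$. For any *valid* potentials, meaning those that respect the signs, MAP inference amounts to minimizing

$$\sum_v\theta_vx_v+\sum_e w_ed_e(x),\qquad \theta_v\in\mathbb Q,\quad w_e\in\mathbb Q_{\ge0}.\tag{1}$$

The *parity* of a path or cycle is that of its number of repulsive edges. Odd cycles are *frustrated*. A topology is *balanced* if it has no frustrated cycle. Equivalently, it has a *gauge*: a map $s:V\to\{0,1\}$ with $\sigma_{uv}\equiv s_u+s_v$ on every edge. It is *almost balanced* if deleting some vertex makes it balanced. All congruences are modulo 2.

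*Flipping* a vertex changes the signs of its edges. A *signed minor* is obtained by flips, deletions and contractions of attractive edges, discarding loops and duplicates. The **parity vortex** $\mathcal V_k$ is the attractive $k\times k$ grid with a repulsive edge added in parallel to each edge of its top row.

A **latent NMRF** for $G$ is a graph whose nodes are partitioned into cliques, called *groups*, and each carry a vector in $\mathbb Z^V\times\mathbb Z^E$. A *selection* is a stable set with one node from every group. Writing $(x,\lambda)$ for the sum of its vectors, we require that:

1. every selection has $x\in\{0,1\}^V$ and $\lambda\ge d(x)$;
2. every $x\in\{0,1\}^V$ arises from a selection with $\lambda=d(x)$.

Give a node with vector $(x',\lambda')$ the weight $M-\theta\cdot x'-w\cdot\lambda'$, where $M$ is large. Every MWSS is then a selection, and its $x$ minimizes (1). Thus the graph depends only on the topology, and the potentials enter linearly through the weights. Jebara's unpruned NMRF is the special case with one group for each potential.

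Comparability graphs and complements of bipartite graphs are perfect. Perfection is preserved by pasting on a clique, and by *joining* disjoint graphs with all possible edges.

## 4 Summary of results

The following structural conditions were known to give efficient inference. The last two were studied for MWSS itself, which is a model with all edges repulsive.

- Every block is almost balanced. This is the exact range of perfect pruned NMRFs without latent variables (Weller, 2015, extending Weller and Jebara, 2013).
- There is no all-repulsive $K_4$ signed minor (Gerards, 1989; Weller, 2016).
- The number of disjoint odd cycles is bounded (Fiorini et al., 2025). More generally, the odd-cycle-packing treewidth is bounded (Choi et al., 2025).
- The graph is embedded in a fixed surface with boundedly many disjoint odd faces (Fiorini et al., 2026).

Section 5 defines a cost $\kappa(G)$, which is the least size of our construction up to a factor $O(n^4)$.

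> **Theorem 1 (main result).**
>
> (a) For each $k$ there is $c_k$ such that every topology $G$ with no $\mathcal V_k$ signed minor has $\kappa(G)\le n^{c_k}$, and has a perfect latent NMRF with at most $n^{c_k}$ nodes. For fixed $k$, this NMRF can be built in polynomial time.
>
> (b) $\kappa(\mathcal V_k)\ge(256/255)^{\lfloor k/4\rfloor}$.
>
> Hence our construction has polynomial size on a class closed under signed minors iff the class omits some parity vortex.

Part (b) concerns our construction. The next bound holds for every construction.

> **Theorem 2.** There are planar topologies on $n$ vertices, for infinitely many $n$, for which every perfect latent NMRF has $2^{n^{\Omega(1)}}$ nodes.

Part (a) covers all four conditions above.

- Topologies with almost balanced blocks omit $\mathcal V_4$, which is 2-connected and has two disjoint frustrated cycles.
- The name *parity vortex* comes from Choi et al. Their version is a balanced plane graph with repulsive edges added in series along one face, so it is a signed minor of a large $\mathcal V_k$. They show that it contains an odd $K_4$ and forces large odd-cycle-packing treewidth.
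- The fourth condition is closed under signed minors. It fails for large $\mathcal V_k$ because, in a fixed surface, most of a large set of well-separated parallel pairs bound faces.

As a by-product, MWSS is polynomial on graphs excluding a fixed odd minor of a parity vortex, as asked in Question 1.10 of Choi et al.

**Earlier ideas that we use.** The threshold encoding of integer labels follows Ishikawa (2003). Orientations with controlled sums around cycles appear in Gerards (1989). Viewing solutions as dual curves classified by homology is central to Conforti et al. (2020) and Fiorini et al. (2025, 2026). Those algorithms first preprocess the graph according to the weights, which taking parities of heights lets us avoid. Our decompositions have the shape of those of Jaffke et al. (2023) and Choi et al. (2025), and our pasting step extends that of Weller and Jebara (2013).

## 5 Heights, twists and decompositions

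Direct the edges arbitrarily. For $\phi\in\mathbb Z^V$ and $e=(u,v)$, write $\delta\phi(e)=\phi_u-\phi_v$. Sums around cycles are signed according to direction.

A *twist* is a vector $t\in\mathbb Z^E$ with $t\equiv\sigma$. If $\phi\equiv x$, then parity gives

$$|\delta\phi(e)+t_e|\ge d_e(x)\quad\text{for every } e.\tag{2}$$

The twist *covers* $x$ if some $\phi\equiv x$ attains equality on every edge. Let $\tau(G)$ be the least number of twists that together cover all configurations. It does not increase on passing to a subgraph.

An *orientation of $x$* is a vector $y\in\{0,\pm1\}^E$ with $|y_e|=d_e(x)$ for all $e$.

**Lemma 3.** A twist covers $x$ iff it has the same cycle sums as some orientation of $x$. Every orientation has the same cycle sums as some twist.

*Proof.* If $t$ covers $x$ through $\phi$, take $y=\delta\phi+t$. Conversely, equal cycle sums give $y-t=\delta\phi$ for an integer vector $\phi$. Then $\delta\phi\equiv\delta x$, so adding a constant on each component makes $\phi\equiv x$. For the last claim, take $t=y-\delta x$. ∎

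### Examples: one twist can suffice

- *A balanced topology* with gauge $s$. Take $t=-\delta s$ and $\phi=s+((x+s)\bmod 2)$.
- *A frustrated cycle.* An odd number of edges is violated, so they can always be oriented to sum to 1.
- *A connected plane topology with exactly two odd faces.* In the dual, the violated edges split into cycles and one path between those faces. Direct the cycles, and direct the path from the first face to the second. The face sums, and hence all cycle sums, are then independent of $x$.

The last family has unbounded odd-cycle-packing treewidth (Choi et al., 2025).

### Generalizing the block decomposition

A *twisted decomposition* is a tree decomposition with bags $B_s$ and *clamped sets* $A_s\subseteq B_s$, such that

$$|(B_s\cap B_{s'})\setminus A_s|\le1\quad\text{for every bag } s \text{ and each neighbor } s'.$$

Its *cost* is $\max_s2^{|A_s|}\,\tau(G[B_s]-A_s)$, and $\kappa(G)$ is the least possible cost. If every block is almost balanced, then $\kappa(G)\le2$.

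Absorbing a bag into a neighbor that contains it preserves the displayed condition. We may therefore assume that there are at most $n$ bags.

## 6 Reduction to MWSS on a perfect NMRF

**Theorem 4.** From a twisted decomposition of cost $\kappa$, given with its twists, one can build a perfect latent NMRF with $O(\kappa n^4)$ nodes.

*Proof.* Assign each vertex and edge of $G$ to one bag containing it. Only that bag will contribute to the corresponding coordinate of $(x,\lambda)$.

*One twist.* Fix a bag $B_s$, an assignment $a$ to $A_s$, and a twist $t$ of $G[B_s]-A_s$ that covers some configuration. Adding $\delta\psi$ to $t$, with $\psi$ even, does not change what $t$ covers. So assume that $t=\sigma$ on a spanning forest. Heights attaining equality in (2) then differ by at most 2 along forest edges. After even shifts they lie in $\{0,\dots,2n\}$, and hence $|t_e|\le 2n+1$.

Introduce bits $z_{v,j}=[\phi_v\ge j]$ for $1\le j\le2n$. Set $z_{v,j}=1$ for $j\le0$ and $z_{v,j}=0$ for $j>2n$. For $e=(u,v)$,

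$$|\delta\phi(e)+t_e|=\sum_j|z_{u,j-t_e}-z_{v,j}|.$$

Only $O(n)$ terms can be nonzero, and a term involving a constant is affine. For each term $|p-q|$ with two true bits, introduce a bit $r$ with implications $p\Rightarrow r$ and $q\Rightarrow r$. Replace the term by $2r-p-q$. This is at least $|p-q|$, with equality when $r=\max(p,q)$. Let $\lambda_e$ be the resulting sum.

Create a group $\{p^0,p^1\}$ for each bit $p$, a *height group* $\{v_0,\dots,v_{2n}\}$ for each unclamped $v$, and one singleton group to carry constants. Add the following edges, shown with directions:

- $q^0\to p^1$ for each implication $p\Rightarrow q$, including $p\Rightarrow p$ and $z_{v,j}\Rightarrow z_{v,i}$ for $i\le j$;
- $v_i\to v_j$ for $i<j$;
- $z_{v,i}^0\to v_j$ for $i\le j$, and $v_j\to z_{v,i}^1$ for $j<i$.

Only height nodes have both incoming and outgoing edges, and the list shows that each two-edge directed path through one has a shortcut. The graph is thus a comparability graph.

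Its selections are exactly the choices of heights, with the correct threshold bits and admissible bits $r$. Each $x_v$ is a constant or the parity of a height. For an edge meeting $A_s$, let $\lambda_e=d_e(x)$, which depends on at most one height. All these quantities are sums of integers attached to selected nodes.

*One bag.* Join these graphs over all pairs $(a,t)$. First pad them with isolated singleton groups so that they have equally many groups. Then merge their groups, taking one from each graph, so that the height groups of each $v$ are merged together, as are the original singletons. A nonempty stable set of the join lies in one constituent. Hence a selection of the join is a selection of one constituent.

*The tree.* Let $s,s'$ be adjacent and put $S=B_s\cap B_{s'}$. In the graph for $s$, there is one group whose selected node determines $x_S$. It is the merged height group of the vertex in $S\setminus A_s$, or the merged singleton group if there is no such vertex. The same holds for $s'$.

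Add an edge between nodes of these two groups whenever they disagree on $x_S$. The two groups induce the complement of a bipartite graph. The whole graph is therefore built from perfect graphs by pasting on cliques, and is perfect.

Every selection gives one consistent $x$, and $\lambda\ge d(x)$ by (2). Given $x$, choosing in each bag $a=x_{A_s}$ and a covering twist attains equality. ∎

The construction has at least one node for each pair $(a,t)$, so its size is also at least the cost. The decomposition required for Theorem 1(a) is built in the Appendix.

## 7 Limits of the approach

*Proof of Theorem 1(b).* Take $\lfloor k/4\rfloor$ disjoint *strips* of four consecutive columns. The top two rows of a strip contain an attractive 8-cycle with three doubled edges.

No twist $t$ covers all 256 configurations of this subgraph. Otherwise $t$ would sum to zero around each of its balanced cycles, since some configuration violates no edge of that cycle. Let $\varepsilon_i$ be the change in the sum when the 8-cycle is diverted through the $i$th repulsive edge. Each $\varepsilon_i$ is odd, yet $\varepsilon_i+\varepsilon_j=0$ for all three pairs, which is impossible. By considering a uniformly random configuration, any subgraph containing $q$ strips has $\tau\ge(256/255)^q$.

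Now take any twisted decomposition. We may assume that every $|A_s|\le k-2$, as otherwise the bound holds. Adjacent bags then meet in a set $S$ with $|S|<k$. All rows and columns avoiding $S$ lie in one component of $\mathcal V_k-S$. Direct each tree edge toward that component, and let $s$ be a sink.

At least $\lfloor k/4\rfloor-|A_s|$ strips avoid $A_s$. Their union $F$ with the connecting parts of two rows avoiding $A_s$ is empty or 2-connected. For each neighbor of $s$, the set $S$ has at most one vertex in $F$. If $F$ is nonempty, $F-S$ is therefore connected and contains a full column, so it lies on the side of $s$. It follows that $F\subseteq \mathcal V_k[B_s]-A_s$. The cost is at least $2^{|A_s|}(256/255)^{\lfloor k/4\rfloor-|A_s|}$, which gives the bound. ∎

*Proof of Theorem 2.* There are planar graphs $G$ whose stable set polytopes have extension complexity $2^{n^{\Omega(1)}}$ (Avis and Tiwary, 2015). Make every edge repulsive, and take a perfect latent NMRF with $m$ nodes. Its stable set polytope has extension complexity $m^{O(\log m)}$ (Yannakakis, 1991).

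The selections span a face of that polytope. On this face, $\lambda_{uv}\ge d_{uv}(x)\ge1-x_u-x_v$ for every edge. The subface where equality holds throughout projects onto the stable set polytope of $G$. Hence $m^{O(\log m)}\ge2^{n^{\Omega(1)}}$. ∎

## 8 Conclusion

- Latent heights extend the perfect graph method from almost balanced blocks to all topologies excluding a fixed parity vortex as a signed minor.
- One graph serves all valid potentials. The exponent $c_k$ from our proof is very large.
- On classes closed under signed minors, the vortex is the exact obstruction to this construction.
- We do not determine whether other perfect latent NMRFs can be small on classes that contain every vortex but omit some planar topology.

## Appendix: proof of Theorem 1(a)

Throughout, $G$ has no $\mathcal V_k$ signed minor. *Bounded* and $O(1)$ refer to functions of $k$ alone. An integer $\omega$ is chosen last, large in terms of these bounds.

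### A.1 Tools from graph minor theory

A *separation* $(P,Q)$ has $P\cup Q=V$ and no edge between $P\setminus Q$ and $Q\setminus P$. Its *order* is $|P\cap Q|$. A set $W$ of $3\omega-2$ vertices is *unbreakable* if every separation of order less than $\omega$ has a side with fewer than $\omega$ vertices of $W$. That side is unique and is called *small*. The small sides form a tangle. Sections A.1–A.4 assume that such a $W$ is given.

We use the following results.

**(T1)** Let $r(X)$ be the least order of a separation whose small side contains $X$, or $\omega$ if there is none. Then $r$ is a matroid rank function on $V$ (Robertson and Seymour, 1991). We call its independent sets *free*.

**(T2)** For $|A|\le\omega-2$, the graph $G-A$ has a unique *main block* $B(A)$ that avoids $P\setminus Q$ whenever $P$ is small and $|(P\cap Q)\setminus A|\le1$. It has at least two vertices, and enlarging $A$ can only shrink it. This standard fact follows by directing the block tree away from small sides.

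**(T3)** For each $R$ and large $\omega$, there is an $R\times R$ grid minor model with no row inside the small side of a separation of order less than $R$ (Marx et al., 2017, statement 1.1). A small side of order $s<R$ then meets at most $s^2$ branch sets, because the row and column of each such set both meet the separator.

**(T4)** Let $|Z|=z$, and take an $R\times R$ grid model with $R>3z^2$. Suppose that no separation $(P,Q)$ of order less than $z$ has $Z\subseteq P$ and a row inside $Q$. Then some $z\times z$ subgrid model can have the branch sets of one boundary line enlarged, remaining a model, so that each contains a vertex of $Z$ (Marx et al., 2017, statement 2.1).

**(T5)** For each $\ell$ and all large $p$, a graph with a $K_p$ model has either an odd $K_\ell$ minor, or a set $X$ of fewer than $8\ell$ vertices with the following property. After deleting $X$, the block meeting all branch sets disjoint from $X$ is bipartite (Geelen et al., 2009).

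**(T6)** Call a $K_p$ model *controlled* if no branch set lies strictly inside a small side of order less than $p$. For each $p$ there is $\alpha$ such that, for large $\omega$, either there is a controlled $K_p$ model or the following structure exists. There are a set $A_0$ of at most $\alpha$ vertices, a closed surface $\Sigma$ of Euler genus at most $\alpha$, and edge-disjoint subgraphs, called *cells*, whose union is $G-A_0$, such that:

- Each cell has a closed disc in $\Sigma$. Some of its vertices, its *pins*, are placed on the boundary of the disc. Cells share only pins, and discs meet only in shared pins.
- At most $\alpha$ cells have more than three pins. We call these *wide* and the rest *ordinary*.
- A wide cell with pins $v_1,\dots,v_l$ in cyclic order has a path decomposition $X_1,\dots,X_l$ with $v_i\in X_i$ and $|X_i\cap X_{i+1}|\le\alpha$.
- Each ordinary cell, and each $X_i$, forms together with $A_0$ the small side of the separation that cuts it from the rest of $G$.

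This is the local structure theorem of Robertson and Seymour (2003), in the form of Kawarabayashi et al. (2020, Theorem 2.11), with the path decompositions of Robertson and Seymour (1990).

Our aim is the following.

**Proposition 5.** There is a bounded set $A$ with $\tau(B(A))\le n^{O(1)}$.

Take $\ell=3k^2+4$ and a corresponding large $p$ in (T5). Suppose first that there is a controlled $K_p$ model. Subdivide each attractive edge once, so that frustrated cycles become odd cycles, and apply (T5).

An odd $K_\ell$ minor would give an all-repulsive $K_\ell$ signed minor of $G$, and hence $\mathcal V_k$. So we obtain $X$. Replace each subdivision vertex in $X$ by a neighbor, giving $A$.

If $B(A)$ were unbalanced, then $A$ and at most one further vertex would separate it from the bipartite block, and so from an entire branch set. By (T2) and control, neither side could be small. Thus $B(A)$ is balanced and $\tau(B(A))=1$.

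From now on we may assume the structure in (T6).

### A.2 Patches and zones

We may assume that *any two pins of an ordinary cell are joined in that cell by a path containing no other pin*. This holds if some component of the cell minus its pins is adjacent to three pins. Otherwise, group those components, and the edges between pins, by their sets of attachments. Give each group its own disc within the old one.

The *patches* are the ordinary cells and the bags $X_i$, with each edge of a wide cell assigned to one bag containing it. The *terminals* of an ordinary cell are its pins. Those of $X_i$ are $v_i$ and the vertices shared with $X_{i-1}$ or $X_{i+1}$. A patch has boundedly many terminals, and its other vertices lie in no other patch.

For each disc with at least two pins, call the boundary arcs between consecutive pins *rims*. The pins and rims form a graph $H$ embedded in $\Sigma$. Its faces are the interiors of these discs and further faces, called *gaps*, which need not be discs.

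Define a graph $D$ whose vertices are the patches and the gaps. In each wide cell and for each $i<l$, join $X_i$ to $X_{i+1}$ and to the gap beside the rim $v_iv_{i+1}$.

The graph $D$ has bounded treewidth. Indeed, add a center to each wide cell, adjacent to all its bags. The result embeds in $\Sigma$ and its components have bounded diameter, so Eppstein (2000) applies.

For $U\subseteq V(D)$, let $\operatorname{zone}(U)$ be the union of the patches in $U$ and the ordinary cells having a rim on a gap in $U$. If the sets $U_i$ are disjoint, each patch contributes to at most four of their zones.

**Lemma 6.** There is a bounded integer $c$ such that the following hold whenever $U_1,\dots,U_m$ are disjoint connected sets in $D$.

(a) If $F_1,\dots,F_q$ are disjoint connected subgraphs of $G$, then $F_j$ meets $\operatorname{zone}(U_i)$ for at most $c(m+q)$ pairs $(i,j)$.

(b) If $C_i\subseteq\operatorname{zone}(U_i)$ are cycles and each vertex lies on at most $s$ of them, then at most $csm$ pairs of them intersect.

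*Proof.* Form a graph $J$ from $D$ by adding all terminals and a new vertex, the *body*, for each patch. Join each body to its terminals. Join each $u\in V(D)$ to the bodies of the patches contributing to $\operatorname{zone}(\{u\})$. Make the terminals of each $X_i$ a clique.

Outside the wide discs, $J$ can be drawn in $\Sigma$ without crossings. Inside each wide disc it has a path decomposition of bounded width that follows the boundary order. After splitting any pin shared by wide discs, this is an almost-embedding with bounded parameters. So $J$ excludes a bounded clique minor (Joret and Wood, 2013). Its simple minors therefore have at most $c_0$ edges per vertex, with $c_0$ bounded (Mader, 1967).

(a) The subgraphs meeting $A_0$ account for at most $\alpha m$ pairs. Any other subgraph without a terminal accounts for at most four.

Represent each remaining $F_j$ in $J$ by its terminals, together with the bodies of the ordinary cells that have at least two pins in $F_j$. Say that $F_j$ *owns* these bodies. These sets are connected. They are disjoint because an ordinary cell has at most three pins.

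Keep each $F_j$ independently with probability $1/2$. Give each body not owned by a kept subgraph to a uniformly random $U_i$ to whose zone its patch contributes, if there is one. Contract the resulting sets.

If $F_j$ meets $\operatorname{zone}(U_i)$, it contains a terminal of a contributing patch. With probability at least $1/16$, $F_j$ is kept and the body of that patch goes to $F_j$ or to $U_i$. The contracted sets are then adjacent. Hence there are at most $16c_0(m+q)$ such pairs.

(b) Give each body to a random $U_i$ in the same way. Let each terminal on a cycle choose a random $C_i$ through it, and add it to $U_i$ if it is adjacent to a body given to $U_i$. Contract.

Suppose that $C_i$ and $C_j$ share a vertex $z$. If one patch contributes to both zones, the contracted sets are adjacent with probability at least $1/4$. Otherwise $z$ is a terminal of two distinct patches, one from each zone, and the probability is at least $1/(16s)$. So at most $16c_0sm$ pairs intersect. ∎

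### A.3 Frustration can be confined

**Lemma 7.** For some bounded $m$, there do not exist disjoint connected sets $U_1,\dots,U_m$ in $D$ and frustrated cycles $C_i\subseteq\operatorname{zone}(U_i)$ such that:

- each vertex lies on at most $2c$ of the cycles;
- two vertices can be marked on each cycle so that the marks form a free set of size $2m$.

*Proof.* Suppose that they exist with $m$ large. We find a $\mathcal V_k$ signed minor. By Lemma 6(b) and Turán's theorem, we may keep $m_1$ disjoint cycles, where $m_1$ is a fixed positive fraction of $m$.

*A balanced grid avoiding the cycles.* Take the grid in (T3), with $R$ much larger than $m_1$. By Lemma 6(a), there are at most $4cR$ incidences between cycles and rows or columns. Keep the $m_2=\lfloor m_1/(8c)\rfloor$ cycles with the fewest incidences. At least $R/2$ rows and $R/2$ columns avoid all of them.

Take the branch sets to be trees, and flip so that every row is attractive. Color position $(i,j)$ by the parity of column $j$ from the top to row $i$. The bipartite Ramsey theorem gives $R'$ of the avoiding rows and $R'$ of the avoiding columns with all crossings of one color, where $R'>12m_2^2$. These contain a balanced $R'\times R'$ grid model (compare Thomassen, 1988). Flip so that it is attractive.

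*Attaching the cycles.* Let $Z$ be the set of the $2m_2$ remaining marks. Since $Z$ is free, any separation $(P,Q)$ of order less than $2m_2$ with $Z\subseteq P$ has $Q$ small. A row of the new grid meets more than $(2m_2)^2$ original branch sets, so it does not lie in $Q$.

Thus (T4) applies. Regard the line of enlarged branch sets as the top row, and associate each of these sets with the cycle whose mark it contains. By Lemma 6(a), at most $3cm_2$ pairs of a cycle and an enlarged set intersect. So we can keep $(2k)^3$ cycles, none of which meets an enlarged set of another.

In each of the two enlarged sets of a kept cycle, take a shortest path from the original branch set to the cycle. The two arcs of the cycle between the ends of these paths have different parities. We obtain $(2k)^3$ disjoint *connectors* between pairs of top-row positions. They avoid the grid except at their ends, and the parity of each can be chosen freely.

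*Putting connectors in series.* The connectors span intervals of the top row. Either $k$ intervals are disjoint, or $(2k)^2$ share a point. In the latter case, the Erdős–Szekeres theorem gives $2k$ intervals with left ends $a_1<\dots<a_{2k}$ and monotone right ends $b_1,\dots,b_{2k}$, all to the right of $a_{2k}$. Link connectors $2j-1$ and $2j$ along the top row between $b_{2j-1}$ and $b_{2j}$. Discard the rest of the grid to the right of $a_{2k}$.

Either way, we have $k$ disjoint connectors spanning disjoint intervals. Choose each to be odd. Contracting consecutive columns, and deleting what is not needed, gives $\mathcal V_k$. ∎

**Lemma 8.** Let $Z$ be a free set of bounded size $s$. There is a set $g(Z)$ of at most $s(s+2)$ vertices such that, if $g(Z)\subseteq A$ and $|A|\le\omega-2$, every cycle in $B(A)$ has two vertices that extend $Z$ to a free set of size $s+2$.

*Proof.* For a flat $F$ of rank less than $\omega$, let $\partial F$ be the set of its vertices with a neighbor outside $F$. A small side of order $r(F)$ containing $F$ must equal $F$. Hence $F$ is a small side with separator $\partial F$, and $|\partial F|=r(F)$.

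Let $F_0$ be the closure of $Z$. For each $z\in\partial F_0$, choose a neighbor $z'\notin F_0$, and let $F_z$ be the closure of $Z\cup\{z'\}$. Put

$$g(Z)=\partial F_0\cup\bigcup_{z\in\partial F_0}\partial F_z.$$

Let $C$ be a cycle in $B(A)$, and suppose that the closure $F$ of $Z\cup V(C)$ has rank at most $s+1$. If $\partial F_0\subseteq\partial F$, then $|\partial F\setminus A|\le1$. Otherwise, some $z\in\partial F_0$ has all its neighbors in $F$, so $F=F_z$ and $\partial F\subseteq A$.

In both cases, (T2) allows at most one vertex of $B(A)$ in $F$, a contradiction. So the rank is at least $s+2$, and matroid augmentation applies. ∎

**Lemma 9.** There are bounded sets $A\supseteq A_0$ and $\Lambda\subseteq V(D)$ such that:

1. $\Lambda$ contains the first bag of each wide cell;
2. $A$ contains the terminals of every patch in $\Lambda$, and the pins of every ordinary cell that has a non-pin vertex in $A$;
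3. $\operatorname{zone}(U)\cap B(A)$ is balanced for every connected set $U$ in $D-\Lambda$.

*Proof.* Fix a rooted tree decomposition of $D$ of bounded width. The *top* of a connected set is the highest tree node whose bag meets it. Start with $\Lambda$ consisting of the first bags of the wide cells, $A$ consisting of $A_0$ and their terminals, and $Z=\emptyset$.

While some connected set violates condition 3, choose such a set $U_j$ with deepest top, and a frustrated cycle $C_j$ witnessing the violation. Then:

- extend the free set $Z$ by two vertices of $C_j$, using Lemma 8;
- add to $\Lambda$ the bag at the top of $U_j$;
- add to $A$ the set $g(Z)$, the terminals of the patches in $\Lambda$, and every vertex lying on $2c$ of the cycles chosen so far.

The sets $U_j$ are disjoint. A later set avoids the bag at the top of $U_j$, so if it met $U_j$, its own top would be deeper. Since $B(A)$ only shrinks, it was already eligible at step $j$, contrary to the choice of $U_j$.

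Suppose that $q$ vertices lie on $2c$ of the first $j$ cycles. Lemma 6(a) gives $2cq\le c(j+q)$, so $q\le j$. Thus the sizes of $A$ and $\Lambda$ are bounded in terms of $j$ and $k$. No vertex ever lies on more than $2c$ cycles, so Lemma 7 stops the process after boundedly many steps.

Finally, add the pins required by condition 2. This adds no non-pin vertex and preserves condition 3. ∎

### A.4 Polynomially many twists suffice

We need one topological observation. In an embedded graph, a *corner* is the sector between consecutive edge ends at a vertex. Suppose that one side of each edge is declared high and the other low. A corner is *good* if it is high for both of its edges or low for both.

**Lemma 10.** If a graph with boundedly many vertices is embedded in $\Sigma$, with loops and parallel edges allowed, then high sides can be chosen so that only boundedly many corners are not good.

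*Proof.* Treat each component with its induced cellular embedding, which has Euler genus at most $\alpha$. We use two reductions.

If a loop bounds a face, delete it. It can later be restored, with a suitable high side, without increasing the number of bad corners.

If distinct edges $e_1,e_2,e_3$ bound faces $e_1e_2$ and $e_2e_3$, delete $e_2$ and $e_3$. Restoring them with $e_3$ like $e_1$, and $e_2$ opposite, creates no additional bad corner.

When neither reduction applies, a component with $e\ge3$ edges has at most $e/2$ faces of length two and none of length one. It therefore has at most $5e/6$ faces, and Euler's formula bounds $e$. Choose the high sides of the remaining edges arbitrarily. ∎

*Proof of Proposition 5.* Take $A$ and $\Lambda$ from Lemma 9, and put $B=B(A)$. Let $\tilde G$ be $G-A$ with every edge outside $B$ made attractive. All its frustrated cycles lie in $B$.

For each component $U$ of $D-\Lambda$, the part of $\tilde G$ in $\operatorname{zone}(U)$ is therefore balanced. Fix a gauge $s_U$ for it. Patches in $\Lambda$ avoid $B$ by (T2), so every patch is balanced in $\tilde G$.

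*Step 1: signing the rims.* We give a sign to each rim $ab$ of $H-A$.

If the rim belongs to an ordinary cell, use the parity of an $a$–$b$ path in that cell avoiding $A$. Such a path exists by our normalization and condition 2. If it belongs to a wide cell, its two bags lie in one component $U$ of $D-\Lambda$, by conditions 1 and 2. Use $s_U(a)+s_U(b)$.

Let $K$ be $\tilde G$ with these signed rims added as extra edges.

Call a face of $H$ *regular* if it has no pin of $A$ on its boundary, and is either the disc of an ordinary cell or a gap outside $\Lambda$. Every boundary walk of a regular face has even parity. For a cell this follows from balance. For a gap in the component $U$, all its rims are signed according to $s_U$.

*Step 2: drawing curves.* Fix a configuration $x$ of $K$. Each boundary walk of a regular face has an even number of violated rims. Starting at the midpoints of the violated rims of $H-A$, draw non-crossing arcs as follows.

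- In a regular face, pair consecutive midpoints along each boundary walk, and join each pair by an arc running beside the boundary.
- In a wide disc, join the midpoints to its center.
- In any other face, join them to a pin of $A$ on its boundary. If there is none, the face is a gap in $\Lambda$, and we use a fixed interior point.

Call the centers, the pins in $A$ and the fixed points *hubs*. The arcs form a graph on the hubs, together with disjoint simple closed curves. At most $\alpha$ of the closed curves are one-sided. Place an extra hub on each of these, inside a gap, and *mark* that gap.

The number of hubs is bounded. Choose high sides by Lemma 10, and arbitrarily on the two-sided closed curves. On a violated rim, put $y_e=1$ if it is directed from the high side to the low side, and $y_e=-1$ otherwise. Put $y_e=0$ on the other rims.

Then $y$ sums to zero along each boundary walk of an unmarked regular face, because the two rims joined by each arc cancel.

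*Step 3: extending the orientation.* Call a bag $X_i$ a *break* if $v_i\in A$. Also, for each bad corner at the center of a wide disc, choose a pin $v_i$ in that corner and make $X_i$ a break. There are boundedly many breaks, and they include all bags in $\Lambda$.

Define the following subgraphs of $K$, called *pieces*:

- each ordinary cell, with its surviving rims;
- each break;
- each maximal run of consecutive non-break bags, with the rims between their consecutive pins.

Each edge of $\tilde G$ lies in exactly one piece, and each piece is balanced. Given a gauge $s$ of a piece, put $h=(x+s)\bmod2$. Then $|\delta h|=d(x)$ on that piece.

On the rims of the piece, $y=\delta h$ throughout or $y=-\delta h$ throughout. For a regular cell, there are zero or two violated rims, and both vectors sum to zero around the disc. Any other ordinary cell has at most one surviving rim. For a run, both vectors alternate in sign along the violated rims, since the corners between them are good.

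Extend $y$ over each piece by the matching choice of $\pm\delta h$. Now $y$ is an orientation of $x$ on all of $K$.

*Step 4: counting cycle sums.* Consider the real vector space of circulations in $K$. Let $L$ be the subspace spanned by the cycles within pieces and the boundary walks of unmarked regular faces. The vector $y$ vanishes on $L$. We claim that $L$ has bounded codimension.

For each run or break, and each terminal $z$ of a break, require that the flow on the non-rim edges of that piece be conserved at $z$. These are boundedly many linear conditions.

Take a circulation satisfying them, and restrict it to the non-rim edges of one piece. For an ordinary cell, conservation can fail only at its pins. For a run, it can fail only at the pins $v_i$ of its own bags. For a break, it holds everywhere. In the first two cases those pins are connected by the rims of the piece. Subtracting a circulation within each piece therefore leaves a circulation in $H-A$.

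Since $\dim H_1(\Sigma;\mathbb R)\le\alpha$, at most $\alpha$ further conditions make this circulation null-homologous. It is then a linear combination of boundaries of faces of $H-A$. The boundaries of unmarked regular faces lie in $L$. Every other face contains a hub, so there are boundedly many of them. This proves the claim.

The space $L$ depends only on the breaks and the marked gaps, for which there are $n^{O(1)}$ choices. For each choice, fix boundedly many cycles that span the circulations modulo $L$. The sums of $y$ around these are integers in $[-n,n]$, and they determine all its cycle sums.

Thus only $n^{O(1)}$ systems of cycle sums occur as $x$ varies. Restrict to $B$, where the signs are the original ones, and apply Lemma 3. ∎

### A.5 Building the decomposition

We use the usual recursion from local to global structure (Robertson and Seymour, 1991). Given $G$ and a set $W$ of at most $3\omega-3$ vertices, we build a twisted decomposition of cost $n^{O(1)}$ whose root bag clamps $W$.

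If $|V|\le3\omega-2$, use one fully clamped bag. Otherwise, enlarge $W$ to exactly $3\omega-2$ vertices.

*Case 1: $W$ is not unbreakable.* Take a separation $(P,Q)$ of order less than $\omega$ with at least $\omega$ vertices of $W$ on each side. Recurse on $G[P]$ with the set $(W\cap P)\cup(P\cap Q)$, which has at most $3\omega-3$ vertices. Do the same for $Q$. Attach both results to the fully clamped bag $W\cup(P\cap Q)$.

*Case 2: $W$ is unbreakable.* Take $A$ and $B=B(A)$ from Proposition 5. Use the root bag $A\cup W\cup V(B)$, and clamp $A\cup W$. Its unclamped part is a subgraph of $B$, so its cost is $n^{O(1)}$.

Each component $C$ of $G-A-V(B)$ has at most one neighbor in $B$. By (T2), $C\cup N(C)$ is a small side. So $W_C=N(C)\cup(W\cap C)$ has at most $2\omega-2$ vertices. Recurse on $G[C\cup N(C)]$ with $W_C$, and attach the result to the root. The two bags meet in $W_C$, which is fully clamped in the child and has at most one unclamped vertex in the root.

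In both cases, the subproblems have disjoint sets of vertices outside their prescribed sets, and these avoid the enlarged $W$. Hence at most $n$ calls recurse further. Starting with $W=\emptyset$ gives $\kappa(G)\le n^{O(1)}$, and Theorem 4 gives the NMRF.

*Running time.* Unbreakability, ranks, closures and main blocks can be computed by enumerating separators of size less than $\omega$. A wall agreeing with the tangle of $W$ can be found in polynomial time (Thilikos and Wiederrecht, 2026), and from it an outcome of (T6) (Gorsky et al., 2025).

In the clique outcome, find $A$ by exhaustive search. In Lemma 9, it suffices to test, for each tree node, the components of the subgraph of $D-\Lambda$ induced by vertices appearing only at or below that node.

Finally, enumerate the breaks, marked gaps and cycle values of Step 4. For each choice, solve for the sums around the fundamental cycles of $B$. Whenever these are integers of the correct parity, output a twist with those sums. All steps take polynomial time for fixed $k$. ∎
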